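# Estimating a Mediator's Treatment Effect without Learning Its Generator: Minimax Rates and a $k^{4/7}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative mediation analysis writes a mediator as $M=aT+g(Z)$, fits a ReLU generator $g$ by matching distributions, and reads off the treatment effect $a$. We determine what it costs not to know $g$. We consider a randomized binary treatment, no covariates, scalar uniform or Gaussian noise $Z$, and a generator with $k$ affine pieces. The effect and the reciprocal slopes of $g$ are bounded by a fixed power $R\ge n$ of the sample size $n$. The loss is the squared Hellinger distance between the law of $g(Z)$ and its translate by the estimation error. Up to logarithmic factors, an oracle who knows $g$ has risk $1/n$, whereas the minimax risk is

$$
\psi(n,k)=\begin{cases}
k/n, & k\le n^{1/2},\\
k^{3/8}n^{-11/16}, & n^{1/2}\le k\le n^{3/2},\\
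k^{1/2}n^{-7/8}, & n^{3/2}\le k\le n^{7/4},\\
1, & k\ge n^{7/4}.
\end{cases}
$$

The rate $k/n$ obtained by learning the distribution is therefore optimal only up to $k\approx\sqrt n$. Up to logarithms, $k^{4/7}$ observations are necessary and sufficient for a small constant risk. Learning the distribution takes order $k$ observations, and testing whether two such distributions are equal takes about $k^{2/3}$.

## Introduction

Mediation analysis splits a treatment effect into pathways, and each indirect pathway begins with the effect of the treatment on a mediator. The GAHMN method of Zhang et al. models this effect as a linear term added to a neural generator. Their Theorem 1 states that the fitted joint distribution converges, and their Corollary 1 identifies the linear coefficient from that distribution. Their assumption (A3) requires the network size to be $o(n)$.

This raises two questions. How accurately can the effect be estimated for a generator of a given size? Does the generator have to be small enough to learn?

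We answer both in the basic case of the mediator block, which is a two-sample shift model. A one-hidden-layer ReLU network with scalar input and $k-1$ units has at most $k$ affine pieces. Conversely, every continuous function with $k$ affine pieces is such a network with $O(k)$ parameters. For these networks, (A3) imposes $k=o(n)$. We show that, for estimating the effect in Hellinger loss, the true limit is $k\approx n^{7/4}$. We also find the minimax rate, up to logarithms, for every smaller $k$.

The upper bound uses the fact that the two treatment arms are translates of each other. Any structure in the noise that masks a difference between the arms is itself translated by the treatment. An exact identity turns this masking structure into a second signal. Two families of generators show that the resulting tradeoff cannot be improved.

## Benchmark Methods and Limitations

### Notations and Benchmark Methods

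We observe $n\ge2$ independent copies of $(T,M)$, where

$$M=aT+g(Z),\qquad T\sim\mathrm{Bernoulli}(1/2),\qquad T\perp Z. \tag{1}$$

Let $F_t$ be the law of $g(Z)+t$, and let $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. Define

$$\ell_g(t)=h^2(F_0,F_t),\qquad \omega_g(\varepsilon)=\sup\{t\ge0:\ell_g(t)\le\varepsilon\}.$$

Our loss is $\ell_g(\hat a-a)$. Its reciprocal is, in order, the number of observations an oracle needs to distinguish $\hat a$ from $a$. A loss of at most $\varepsilon$ implies $|\hat a-a|\le\omega_g(\varepsilon)$, where $\omega_g$ is the Hellinger modulus of Donoho and Liu (1991). The function $\sqrt{\ell_g}$ is even and subadditive. Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are positive and absolute.

There are three benchmark approaches.

- **Asymptotic adaptation.** For a fixed regular noise law, not knowing the law has no first-order cost (Stein 1956; Beran 1974; Athey et al. 2023).
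- **Distribution matching and interval tests.** If a fitted model has joint squared Hellinger error $e$, the triangle inequality gives $\ell_g(\hat a-a)\le4e$. For $k$-piece histograms, $\rho$-estimation attains $e\approx k/n$ up to logarithms (Baraud, Birgé, and Sart 2017). The closest work to ours is Compton and Valiant (2025). In the one-sample problem, their interval tests attain the modulus at level $k/n$, up to logarithms, for mixtures of $k$ symmetric log-concave laws with a common center. They also prove a polynomial cost of adaptation for symmetric unimodal laws. Compton and Schramm (2026) study adaptation in regression.
- **Closeness testing.** One can invert a test that the two arms agree after alignment. Testing equality of two $k$-piece histograms on a polynomial-size domain takes $k^{2/3}$ observations, up to logarithms (Batu et al. 2013; Chan et al. 2014; Diakonikolas, Kane, and Nikishkin 2017).

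### Limitations

**Fixed noise law:** Asymptotic adaptation does not cover generators that grow with $n$.

**Linear dependence on complexity:** A bound of order $k/n$ is vacuous for $k\ge n$.

**Unused translation structure:** A general closeness test must handle pairs of distributions that are not translates. To our knowledge, the optimal dependence on $k$ in the shift problem has not been determined before.

## Methodology

The estimator takes a bound $R\ge1$ and a level $\delta\in(0,1/2]$. It does not use $k$. Put

$$\Lambda=\log(nR/\delta),\qquad \gamma=\frac{\delta}{4n^3R},\qquad \Gamma=\gamma\mathbb Z\cap[-R,R].$$

Let $l_{\max}=\lceil C_0\Lambda\rceil$ and $D=C_1\Lambda$, where $C_0$ and then $C_1$ are sufficiently large constants.

Draw $n'\sim\mathrm{Poisson}(n/2)$ and return $0$ if $n'>n$. Otherwise, assign the first $n'$ observations independently and uniformly to three folds. We call the version with an unlimited supply of observations the *Poisson experiment*. In it, the arms of the folds are six independent Poisson processes, each of mean size $\tau=n/12$.

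For a candidate $t\in\Gamma$, give each observation the residual $M-tT$ and the sign $S=2T-1$. Each statistic $U$ below is a sum of terms in $[-1,1]$. Writing $\#U$ for the number of nonzero terms, we reject $t$ if any statistic satisfies

$$|U|>\sqrt{2D\,\#U}. \tag{2}$$

### The Interval Test

For each interval $I$, let $U_I$ be the sum of the signs of the fold-1 observations with residual in $I$. This is the two-sample form of the Compton–Valiant test.

### The Collision Test

Run the following for every $r\ne0$ with $t+r\in\Gamma$. If $r<0$, negate $r$ and all residuals, so that $r>0$.

For each level $l\in\{0,\dots,l_{\max}\}$, divide the line into bins $[jr2^{-l},(j+1)r2^{-l})$. For each power of two $d\le4n$, attach an independent uniform label in $\{1,\dots,d\}$ to every observation. This splitting device is due to Diakonikolas and Kane (2016).

A *cell* is a bin together with a label. Cells with the same label and the same value of $j\bmod2^l$ form a *chain*, which we identify with $\mathbb Z$. Translation by $r$ moves each cell one step along its chain.

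Let $L_{\max}$ be the least power of two that is at least $n$. For each power of two $L\le L_{\max}$, divide each chain into blocks

$$B=\{bL+1,\dots,(b+1)L\},\qquad\text{and set}\qquad B^+=B\cup\{bL\}.$$

In each block, choose one observation uniformly from fold 1 and one from fold 2. If both exist and lie in the same cell, the block contributes the product of their signs. Otherwise it contributes zero. The sum over blocks is $U^{\rm col}_L$.

### The Bridge Test

Number the cells of $B^+$ as $0,\dots,L$. Choose uniformly a control observation in $B^+$, from fold 2 if $b$ is even and from fold 3 if $b$ is odd. Call its position $i$. Choose uniformly a fold-1 observation in $B$, with position $j$ and sign $S$. If both exist, the block contributes

$$S\,K(i,j),\qquad K(i,j)=\mathbf 1\{i<j\}-\frac{j}{L+1}.$$

The sum over blocks is $U^{\rm br}_L$.

### Estimating the Effect

The estimate $\hat a$ is an unrejected candidate of smallest absolute value, or $0$ if there is none. It can be computed in time polynomial in $n$, $R$ and $1/\delta$.

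## Discussions

**Why the bridge test helps.** Suppose $r=a-t$. If a control falls in cell $x$ with probability $q_x$, then a treated unit does so with probability $q_{x-1}$. Let $\bar q$ be the average of $q$ over $B^+$, and put $w_j=\sum_{i<j}(q_i-\bar q)$. Then $w_0=w_{L+1}=0$, and summation by parts gives

$$\sum_{i=0}^L\sum_{j=1}^L q_iK(i,j)(q_{j-1}-q_j)=\sum_{j=1}^Lw_j(q_{j-1}-q_j)=\sum_{i=0}^L(q_i-\bar q)^2. \tag{3}$$

Uneven cell probabilities inflate the variance of the collision test. By (3), the same unevenness gives the bridge test a large mean.

**Where the exponents come from.** To hide an informative fine pattern, a generator must also supply a background that is almost invariant under the shift. For $k\lesssim n^{3/2}$, our hard instances put the pattern in rare valleys of a flat background. For larger $k$, they mix it with about $n$ smooth hills, each about $\sqrt n$ times as wide as the shift.

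## Theoretical View

We use two assumptions.

- **(B1)** Model (1) holds, $Z$ is uniform on $[0,1]$ or standard normal, and $|a|\le R$.
- **(B2)** The generator $g$ is continuous and has at most $k$ affine pieces, each with slope at least $1/R$ in absolute value.

For $r>0$, put $\mu=F_r+F_0$ and $\nu=F_r-F_0$. On cells, these become $\mu_x=q_{x-1}+q_x$ and $\nu_x=q_{x-1}-q_x$. The upper bound rests on two lemmas.

**Lemma 1.** Assume (B1) and (B2), with $k\le n^2$, $0<r\le2R$ and $\varepsilon=\ell_g(r)\ge1/n$.

(i) Some interval $I$ satisfies $\nu(I)^2/\mu(I)\gtrsim\varepsilon/(k\Lambda^2)$.

(ii) For some admissible $l$ and $d$, there are a number $m$ and a set $\mathcal W$ of cells, each with $m\le\mu_x\le2m$, such that

$$\sum_{x\in\mathcal W}\nu_x^2\gtrsim\frac{m\varepsilon}{\Lambda^4},\qquad \min\Big\{\frac{\varepsilon}{k\Lambda^3},\frac1n\Big\}\lesssim m\le\frac1n.$$

**Lemma 2.** Assume (B1) and (B2). Let $a,t\in\Gamma$ satisfy $\ell_g(a-t)>C\Lambda^7\psi(n,k)$. In the Poisson experiment, one of the statistics for $t$ satisfies

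$$|\mathbb EU|\ge8D\sqrt{1+\mathbb E\,\#U}. \tag{4}$$

**Theorem 1 (upper bound).** Under (B1) and (B2), with probability at least $1-\delta$,

$$\ell_g(\hat a-a)\le C\,\psi(n,k)\log^7(nR/\delta).$$

If $a=0$, then $\hat a=0$ with probability at least $1-\delta$, even without (B2).

**Theorem 2 (lower bound).** Let $n$ exceed an absolute constant and let $R\ge n$. Put $k_*=k$ for uniform noise and $k_*=\max\{1,k/\log n\}$ for Gaussian noise. For every estimator $\tilde a$, some $(a,g)$ satisfying (B1) and (B2) has

$$\mathbb P\big\{|\tilde a-a|>\omega_g\big(c\,\psi(n,k_*)\big)\big\}\ge\tfrac14.$$

For uniform noise, $g$ can be taken increasing with values in $[0,1]$.

Take $\delta=1/n$ and use $\ell_g\le1$ and $\psi\ge1/n$. Under the conditions of Theorem 2, we obtain

$$c\,\psi(n,k_*)\ \le\ \inf_{\tilde a}\sup_{a,g}\mathbb E\,\ell_g(\tilde a-a)\ \le\ C\,\psi(n,k)\log^7(nR).$$

Since $\psi(n,k)/k$ is nonincreasing in $k$, the two sides agree up to logarithmic factors.

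**Corollary 1 (many mediators).** Suppose each of $p$ mediators marginally satisfies (B1) and (B2), with effect $a_j$ and a generator $g_j$ having at most $k_j$ pieces. The dependence between mediators is arbitrary. Apply the estimator to each at level $\delta/p$. With probability at least $1-\delta$, for all $j$,

$$\ell_{g_j}(\hat a_j-a_j)\le C\,\psi(n,k_j)\log^7(nRp/\delta),$$

and $\hat a_j=0$ whenever $a_j=0$. On this event the support of $(a_j)$ is recovered exactly, provided $\ell_{g_j}(a_j)$ exceeds the displayed bound for every nonzero $a_j$.

The corollary follows from Theorem 1 by a union bound.

Theorem 2 also limits the estimation of indirect effects. Suppose $Y=c'T+bM+e$, where $b\ne0$, $c'$ and the law of the independent error $e$ are known. Then $Y$ can be simulated from $(T,M)$. The lower bound therefore applies to $ab$, with the error multiplied by $|b|$.

The remaining proofs are in Appendices A and B.

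## Synthetic Hard Instances

We now describe the generators behind Theorem 2, for uniform noise and $k_0\le k\le n^{7/4}$. Choose a large constant $A$, then a small constant $c_1$, then a large constant $k_0$. Put

$$L_0=\max\{1,\min(k^{1/2}n^{-1/4},\,n^{1/2})\}.$$

Let $L$ be a multiple of $8$ in $[AL_0,2AL_0]$, and set

$$\kappa=4/L,\qquad u=c_1n\psi(n,k)/k.$$

Substitution in each of the three regimes gives

$$uL\le2Ac_1,\qquad k^2Lu^4/n\le2Ac_1^4,\qquad ku\le n. \tag{5}$$

In particular, we may assume $u\le\kappa/6$.

For $0\le x\le L$, define the trapezoid $s_x=\min\{1,4x/L,4(L-x)/L\}$, and let $\tilde s_x=\max\{s_x,4/L\}$. Split $\{L/4+1,\dots,3L/4\}$ into $L/4$ consecutive pairs. A *pattern* $\xi$ equals $(\sigma_i,-\sigma_i)$ on the $i$th pair and zero elsewhere, where the $\sigma_i$ are independent fair signs. Paired signs are due to Paninski (2008), and masking light elements by heavy ones goes back to Batu et al. (2013).

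Concatenate $N$ independent blocks of $L$ positive weights, drawn as follows.

**Setting A ($k\le2nL$).** Take $N=n$ and $\alpha=k/(10nL)\le1/5$.

| Type | Probability | Weight $\lambda_x$ |
|---|---|---|
| Flat | $1-2\alpha$ | $\kappa$ |
| Bump | $\alpha$ | $\kappa+(\kappa-u)s_x$ |
| Valley | $\alpha$ | $\kappa-(\kappa-u)s_x+u\xi_x/2$ |

**Setting B ($k>2nL$).** This forces $k>n^{3/2}$, so $L\ge A\sqrt n$. Take $N=\lfloor k/L\rfloor\ge2n$.

| Type | Probability | Weight $\lambda_x$ |
|---|---|---|
| Heavy | $n/N$ | $\kappa\tilde s_x^2$ |
| Light | $1-n/N$ | $u\tilde s_x^2+u\xi_x/2$ |

Let $F_0$ be the histogram on $NL$ equal bins of $[0,1]$ with probabilities proportional to $\lambda$. Let $g$ be its quantile function. The two competing effects are zero and one bin width.

## Conclusion

Under (B1) and (B2), with $R\ge n$ polynomial in $n$, the minimax cost of an unknown generator is $\psi(n,k)$ up to logarithms. Learning the mediator distribution gives the optimal rate only for $k\lesssim\sqrt n$. The effect remains estimable in Hellinger loss up to $k\approx n^{7/4}$, well beyond the point at which the distribution can be learned.

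The lower bound applies to every larger model that contains ours. The upper bound does not treat confounding covariates or the outcome block, and we have not optimized its logarithmic factors or running time.

## References

Athey, S.; Bickel, P. J.; Chen, A.; Imbens, G. W.; and Pollmann, M. 2023. Semi-parametric estimation of treatment effects in randomised experiments. *Journal of the Royal Statistical Society, Series B*, 85.

Baraud, Y.; Birgé, L.; and Sart, M. 2017. A new method for estimation and model selection: $\rho$-estimation. *Inventiones Mathematicae*, 207.

Batu, T.; Fortnow, L.; Rubinfeld, R.; Smith, W. D.; and White, P. 2013. Testing closeness of discrete distributions. *Journal of the ACM*, 60.

Beran, R. 1974. Asymptotically efficient adaptive rank estimates in location models. *Annals of Statistics*, 2.

Chan, S.-O.; Diakonikolas, I.; Valiant, G.; and Valiant, P. 2014. Optimal algorithms for testing closeness of discrete distributions. In *SODA*.

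Compton, S.; and Schramm, T. 2026. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S.; and Valiant, G. 2025. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Diakonikolas, I.; and Kane, D. M. 2016. A new approach for testing properties of discrete distributions. In *FOCS*.

Diakonikolas, I.; Kane, D. M.; and Nikishkin, V. 2017. Near-optimal closeness testing of discrete histogram distributions. arXiv:1703.01913.

Donoho, D. L.; and Liu, R. C. 1991. Geometrizing rates of convergence, II. *Annals of Statistics*, 19.

Paninski, L. 2008. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54.

Stein, C. 1956. Efficient nonparametric testing and estimation. In *Proceedings of the Third Berkeley Symposium*.

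Zhang, J.; Lin, Y.; Zhang, R.; Song, X.; and Ning, H. GAHMN: A generative approach for high-dimensional mediation analysis.

## Appendix A: The Upper Bound

Under (B1) and (B2), the density $f$ of $F_0$ is a sum of at most $k$ unimodal functions, each bounded by $R$. Hence

$$\|f\|_\infty\le kR,\qquad \ell_g(t)\le\mathrm{TV}(F_0,F_t)\le kR|t|. \tag{6}$$

### Proof of Lemma 1

**Step 1: few intervals carry the distance.** For finite measures, let $\Delta(P,Q)=\int(dP-dQ)^2/(dP+dQ)$. Then $2h^2\le\Delta\le4h^2$.

Fix a small constant $c_0$. There is a nonnegative, compactly supported, piecewise polynomial $\tilde f$ with $O(k)$ pieces, degree $O(\log n)$, and $\|f-\tilde f\|_1\le c_0/n$. For uniform noise, take $\tilde f=f$. For Gaussian noise, truncate to $|z|\le C\sqrt{\log n}$, replace the exponential in $e^{-z^2/2}$ by a Taylor polynomial of even order $O(\log n)$, and push forward by $g$. Even-order truncations of the exponential are positive, and pushing forward does not increase $L^1$ distance.

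Define $\tilde\mu,\tilde\nu$ from $\tilde f$ and its translate, and let $\zeta=d\tilde\nu/d\tilde\mu$. The triangle inequality for $h$ gives $\int\zeta^2d\tilde\mu\ge\varepsilon$.

Take $j_0=O(\log n)$ with $4^{-j_0}\le1/(8n)$. Cut the line at all breakpoints and at the roots of the polynomial equations $d\tilde\nu=\pm2^{-j}d\tilde\mu$ for $0\le j\le j_0$. Ignore an equation on any piece where it holds identically. This produces $J\lesssim k\Lambda^2$ intervals.

The intervals on which $|\zeta|\le2^{-j_0}$ contribute at most $\varepsilon/2$ to $\int\zeta^2d\tilde\mu$. On each other interval, $\zeta$ has constant sign and varies by at most a factor of two. Thus

$$\tilde\nu(I)^2/\tilde\mu(I)\ge\tfrac14\int_I\zeta^2d\tilde\mu.$$

The two approximating measures, coarsened to this partition, therefore have $\Delta\ge\varepsilon/8$. Coarsening contracts $h$, so a second use of the triangle inequality gives, for small $c_0$,

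$$\sum_I\nu(I)^2/\mu(I)\ge\varepsilon/32.$$

This proves (i).

Discard the two unbounded intervals, whose total $\mu$-mass is at most $2c_0\varepsilon$. Also discard those with $\nu(I)^2/\mu(I)<\theta$, where $\theta=\varepsilon/(128J)$. The remaining sum is still $\gtrsim\varepsilon$, and each remaining interval has $|\nu(I)|\ge\theta$.

**Step 2: from intervals to bins.** We use a dyadic reduction in the spirit of Diakonikolas, Kane, and Nikishkin (2017). Split a remaining interval $I$ into:

- one run of consecutive level-0 bins;
- at most two bins at each level $1,\dots,l_{\max}$;
- a remainder of total length at most $2r2^{-l_{\max}}$.

By (6), the remainder has $\mu$-mass at most $\theta/2$ when $C_0$ is large. So one of the other parts, $I'$, has

$$v:=|\nu(I')|\gtrsim|\nu(I)|/\Lambda.$$

If $I'$ is a single bin, then $\mu(I')\ge v$ and $\nu(I')^2/\mu(I')\ge v^2/\mu(I)$.

If $I'$ is the run $x_1,\dots,x_2$, telescoping gives $v=|q_{x_1-1}-q_{x_2}|$. The sequence $\max\{q_x,v/2\}$ changes by at least $v/2$ between these endpoints. Its increment at $x$ is at most $|\nu_x|$ in absolute value, and it vanishes unless $\mu_x\ge v/2$. By Cauchy–Schwarz,

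$$\sum_{x\in I':\ \mu_x\ge v/2}\frac{\nu_x^2}{\mu_x}\ge\frac{v^2}{4\mu(I)}.$$

In both cases, $I$ contains bins of a single level, each of mass $\gtrsim\theta/\Lambda$, whose values of $\nu_x^2/\mu_x$ sum to $\gtrsim\Lambda^{-2}\nu(I)^2/\mu(I)$.

Sum over $I$, and apply the pigeonhole principle to the $O(\Lambda)$ levels and the $O(\Lambda)$ dyadic ranges of mass. We obtain bins of one level with masses in $[m_0,2m_0]$, where $\varepsilon/(k\Lambda^3)\lesssim m_0\le2$, and with $\sum\nu_x^2/\mu_x\gtrsim\varepsilon/\Lambda^4$.

Let $d\ge1$ be the least power of two for which $m=m_0/d\le1/n$. Then $d\le4n$ and $m\ge\min\{m_0,1/(2n)\}$. Splitting each bin into $d$ cells preserves $\sum\nu_x^2/\mu_x$, which proves (ii). ∎

### Proof of Lemma 2

By reflection, assume $r=a-t>0$, and put $\varepsilon=\ell_g(r)$. The hypothesis implies $\varepsilon\ge1/n$ and $k\le n^{7/4}$.

If $k\le\sqrt n$, take the interval from Lemma 1(i). Then $\mathbb EU_I=\tau\nu(I)$ and $\mathbb E\,\#U_I=\tau\mu(I)$. The hypothesis gives $\tau\mu(I)\ge\tau\nu(I)^2/\mu(I)\ge128D^2$, which implies (4).

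Now let $k>\sqrt n$, and fix $l,d,m,\mathcal W$ from Lemma 1(ii). Suppose (4) fails for every collision and bridge statistic. We show that $\varepsilon\lesssim\Lambda^7\psi$, which contradicts the hypothesis for large $C$.

**Step 1: moments.** Ignore blocks of zero mass, and put

$$\pi_B=\sum_{x\in B^+}q_x,\qquad V_B=\sum_{x\in B^+}\Big(q_x-\frac{\pi_B}{L+1}\Big)^2,\qquad \rho_B=\min\{\tau,1/\pi_B\}^2.$$

Then $\pi_B\le\mu(B)\le2\pi_B$ and $\sum_B\pi_B\le2$.

Consider a Poisson process with intensities $\tau y_x$, and let $y=\sum_x y_x$. A uniformly chosen point exists and has type $x$ with probability $y_x(1-e^{-\tau y})/y$. The factor multiplying $y_x$ does not depend on $x$ and is $\asymp\min\{\tau,1/y\}$. Apply this to cells and signs, and use (3), to get

$$\mathbb EU_L^{\rm br}\asymp\mathcal V_L:=\sum_B\rho_BV_B,$$

$$\mathbb EU_L^{\rm col}\asymp\sum_B\rho_B\sum_{x\in B}\nu_x^2,\qquad \mathbb E\,\#U_L^{\rm col}\asymp\sum_B\rho_B\sum_{x\in B}\mu_x^2.$$

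Since $\mathbb E\,\#U_L^{\rm br}\le2\tau$, the failure of (4) gives

$$\mathcal V_L\lesssim D\sqrt n\quad\text{for every }L. \tag{7}$$

Moreover, $\sum_{x\in B}\mu_x^2\le4V_B+4\pi_B^2/(L+1)$ and $\rho_B\pi_B^2\le\tau\pi_B$. Therefore

$$\mathbb E\,\#U_L^{\rm col}\lesssim D\sqrt n+n/L. \tag{8}$$

**Step 2: choice of scale.** For $x\in\mathcal W$, let $L(x)$ be the largest admissible $L$ for which the block containing $x$ has $\pi_B\le1/\tau$. It exists because the block of length one has $\pi_B=\mu_x\le2/n$.

Put $\eta=\varepsilon/\Lambda^5$. For some $L$, the set $\mathcal W'=\{x\in\mathcal W:L(x)=L\}$ has $\sum_{\mathcal W'}\nu_x^2\gtrsim m\eta$. Its blocks have $\rho_B=\tau^2$, and its cells have $|\nu_x|\le2m$. Hence

$$\mathbb EU_L^{\rm col}\gtrsim n^2m\eta,\qquad |\mathcal W'|\gtrsim\eta/m. \tag{9}$$

**Step 3: this scale cannot be small.** We claim that

$$n/L\lesssim1+n^2m+n^{5/4}(Dm/\eta)^{1/2}. \tag{10}$$

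This is immediate if $L=L_{\max}$ or $1/(3\tau L)\le4m$.

Otherwise, each $x\in\mathcal W'$ lies in a block $B$ of length $2L$ with $\pi_B>1/\tau$. For that block, $\rho_B=\pi_B^{-2}$ and

$$\frac{\pi_B}{2L+1}>\frac1{3\tau L}>4m\ge2q_x.$$

So $x$ contributes at least $1/(4(2L+1)^2)$ to $\mathcal V_{2L}$. By (7) and (9), $\eta/(mL^2)\lesssim D\sqrt n$. This proves (10).

**Step 4: the rate.** Combine (8)–(10) with the failure of (4) for $U_L^{\rm col}$:

$$n^4m^2\eta^2\lesssim D^3\big(n^{1/2}+n^2m+n^{5/4}(m/\eta)^{1/2}\big).$$

Thus at least one of the following holds:

$$m^2\eta^2\lesssim D^3n^{-7/2},\qquad m\eta^2\lesssim D^3n^{-2},\qquad m^{3/2}\eta^{5/2}\lesssim D^3n^{-11/4}.$$

Substituting $m\gtrsim\min\{\eta/k,1/n\}$ gives

$$\eta\lesssim D^{3/2}\max\big\{k^{1/2}n^{-7/8},\ k^{1/3}n^{-2/3},\ k^{3/8}n^{-11/16},\ n^{-1/2}\big\}.$$

For $k\ge\sqrt n$, the third term dominates the second and fourth, so the maximum equals $\psi(n,k)$. Hence $\varepsilon\lesssim\Lambda^{13/2}\psi$. ∎

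### Proof of Theorem 1

First suppose $a\in\Gamma$.

**The true value survives.** For $t=a$, the residuals are independent of the signs. Condition on everything except the fold-1 signs. Each statistic is then a Rademacher sum with coefficients in $[-1,1]$, so (2) has probability at most $2e^{-D}$ by Hoeffding's inequality.

When $n'\le n$, there are at most $n^2$ distinct nonempty interval sums and at most $e^{C\Lambda}$ statistics in all. For large $C_1$, the true value is therefore rejected with probability at most $\delta/4$. This argument does not use (B2), and it proves the assertion about $a=0$.

For the loss bound, we may assume $k\le n^{7/4}$ and $e^{-n/6}\le\delta/4$, since otherwise the bound exceeds one. The procedure then agrees with the Poisson experiment except with probability $\mathbb P(n'>n)\le e^{-n/6}\le\delta/4$.

**Distant values are rejected.** The terms of a collision statistic are independent because the blocks are disjoint. The terms of a bridge statistic are independent because the sets $B^+$ of equal parity are also disjoint.

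Let $U$ satisfy (4), and put $v=\mathbb E\,\#U$. By Bernstein's inequality, with probability at least $1-2e^{-D}$,

$$|U|\ge|\mathbb EU|-\sqrt{2Dv}-2D,\qquad \#U\le2v+2D.$$

The same bounds hold for $U_I$, which is a difference of independent Poisson variables. Together with (4), they imply (2).

By Lemma 2 and a union bound, all $t\in\Gamma$ with $\ell_g(a-t)>C\Lambda^7\psi$ are rejected, except with probability $\delta/4$. This proves the loss bound for $a\in\Gamma$ with failure probability $3\delta/4$.

**Rounding.** For general $a$, choose $a^\circ\in\Gamma$ within $\gamma$ of $a$. By (6), the two sample laws differ by at most $nkR\gamma\le\delta/4$ in total variation, and $\ell_g(a-a^\circ)\le1/n\le\psi$. Subadditivity of $\sqrt{\ell_g}$ finishes the proof. ∎

## Appendix B: Proof of Theorem 2

Start with uniform noise. The classes are nested in $k$, so we may assume $k\le n^{7/4}$. Steps 1–5 treat $k\ge k_0$ using the hard instances. We measure shifts in bin widths and put $\lambda_x=0$ outside the $NL$ bins.

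For $a\in\{0,1\}$, draw $\lambda$ and then observe independent counts in every bin. The control count is $\mathrm{Poisson}(\lambda_x)$ and the treated count is $\mathrm{Poisson}(\lambda_{x-a})$. Let $\mathsf Q_a$ be the resulting mixture law. Let $\bar{\mathsf Q}_a$ be the same law with every pattern $\xi$ replaced by zero.

We use the standard identity for product Poisson laws with means $y$, $y'$ and $z>0$:

$$\sum\frac{\mathsf P_y\mathsf P_{y'}}{\mathsf P_z}=\exp\Big(\sum_x\frac{(y_x-z_x)(y'_x-z_x)}{z_x}\Big). \tag{11}$$

Write $\|\cdot\|_z$ for the norm associated with this inner product. We also use that the squared total variation between two product laws is at most half the sum of the $\chi^2$ divergences of their factors.

**Step 1: the patterns are invisible.** Relabelling the treated bins shows that $\mathrm{TV}(\mathsf Q_a,\bar{\mathsf Q}_a)$ does not depend on $a$. So take $a=0$.

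Consider one block and both arms. Let $z$ be the flat profile in Setting A and the heavy profile in Setting B. Let $y(\xi)$ be the valley or light profile, respectively. Since $0\le y(0)\le z$,

$$E_0:=\sum_x(y_x(0)-z_x)^2/z_x\le2\kappa L=8.$$

On the support of $\xi$, both $y(0)$ and $z$ are constant. Since $\sum_x\xi_x=0$, the terms linear in $\xi$ vanish in (11). The exponent for $y(\xi)$ and $y(\xi')$ is therefore $E_0+(u^2/\kappa)\sum_i\sigma_i\sigma_i'$. It follows that

$$\big\|\mathbb E_\xi\mathsf P_{y(\xi)}-\mathsf P_{y(0)}\big\|_z^2=e^{E_0}\big(\cosh(u^2/\kappa)^{L/4}-1\big)\lesssim L^3u^4,$$

where we used $Lu^4/\kappa^2\le L\kappa^2\le1$.

Let $\alpha'$ be the probability of the patterned type and $\beta$ that of type $z$. The pattern-free block law dominates $\beta\mathsf P_z$. So the $\chi^2$ divergence for one block is $\lesssim(\alpha'^2/\beta)L^3u^4$.

In both settings, $N\alpha'^2/\beta\lesssim k^2/(nL^2)$. By (5),

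$$\mathrm{TV}(\mathsf Q_a,\bar{\mathsf Q}_a)^2\lesssim k^2Lu^4/n\lesssim Ac_1^4. \tag{12}$$

**Step 2: without the patterns, the shift is invisible.**

*Setting A.* Under $a=1$, change the treated mean in bin $1$ from $0$ to $\kappa$, and in bin $NL+1$ from $\kappa$ to $0$. This costs at most $2\kappa\le8/A$ in total variation. Because $s_0=s_L=0$, the blocks are now independent under both hypotheses. Each has law

$$(1-2\alpha)\mathsf P_\kappa+\alpha\mathsf R_a,\qquad \mathsf R_a=\mathsf P_{\kappa+\sqrt\kappa v_a}+\mathsf P_{\kappa-\sqrt\kappa v_a},$$

where

$$v_a=\frac{\kappa-u}{\sqrt\kappa}\big((s_x)_{x=1}^L,\ (s_{x-a})_{x=1}^L\big).$$

We have $|v_0|^2=|v_1|^2\le8$ and $|v_0-v_1|^2\le64/L^2$. By (11),

$$\|\mathsf R_0-\mathsf R_1\|_\kappa^2=8\cosh|v_0|^2-8\cosh\langle v_0,v_1\rangle\lesssim L^{-2}.$$

The block $\chi^2$ divergences thus sum to $\lesssim n\alpha^2/L^2$. If $k\le n^{3/2}$, this quantity equals $k^2/(100nL^4)\le A^{-4}$. If $k>n^{3/2}$, it is at most $n/L^2\le A^{-2}$.

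*Setting B.* Given the types, the squared Hellinger distance between the two Poisson laws is at most $\frac12\sum_x(\sqrt{\lambda_x}-\sqrt{\lambda_{x-1}})^2$. The increments and the end values of $\tilde s$ are at most $4/L$. So the expectation of this sum is

$$\lesssim(n\kappa+Nu)/L\lesssim n/L^2\le A^{-2},$$

using $NLu\le ku\le n$. Joint convexity of $h^2$ transfers the bound to the mixtures.

In both settings, $\mathrm{TV}(\bar{\mathsf Q}_0,\bar{\mathsf Q}_1)\lesssim1/A$. Choose $A$ large and then $c_1$ small. With (12), this gives

$$\mathrm{TV}(\mathsf Q_0,\mathsf Q_1)\le1/10. \tag{13}$$

**Step 3: the generators are admissible.** In Setting A, $n\alpha\ge\min\{k,\sqrt n\}/(20A)$ is large. By Chebyshev's inequality, with probability at least $0.99$ there are at most $3n\alpha$ nonflat blocks and at least $n\alpha/2$ valleys. In Setting B, with probability at least $0.99$ there are between $n/2$ and $3n/2$ heavy blocks.

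On these events, the following hold in both settings.

- The total weight satisfies $n\le\sum_x\lambda_x\le9n$.
- The histogram has at most $k$ pieces. In Setting A the count is at most $3n\alpha(L+1)+1$, and in Setting B it is at most $NL$.
- At most $k$ bins lie in blocks that are not flat.
- The number $k'$ of pattern pairs is at least $k/80$.

The density is positive on $[0,1]$ and is at most $8N/n\le8n^{1/4}\le R$. Its quantile function therefore satisfies (B2).

**Step 4: every wrong shift has large loss.** Fix types as in Step 3 and an integer $j\ge1$. Reveal the pattern signs from left to right.

At the first bin $x$ of a pair, $\lambda_{x-j}$ is already determined, while $\lambda_x$ is equally likely to be $u/2$ or $3u/2$. So, with conditional probability at least $1/2$,

$$|\sqrt{\lambda_x}-\sqrt{\lambda_{x-j}}|\ge\sqrt u/4. \tag{14}$$

By the Azuma–Hoeffding inequality, (14) holds for at least $k'/4$ pairs, except with probability $e^{-k'/8}$.

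At most $k^2$ values of $j$ are differences between bins of nonflat blocks. For every other $j$ we have $\lambda_{x-j}\in\{0,\kappa\}$, and (14) holds at every pair because $u\le\kappa/6$. For large $k_0$, a union bound shows that, with conditional probability at least $0.99$, every integer $j\ne0$ satisfies

$$\ell_g(j)=\frac{\sum_x(\sqrt{\lambda_x}-\sqrt{\lambda_{x-j}})^2}{2\sum_x\lambda_x}\gtrsim\frac{ku}{n}=c_1\psi(n,k).$$

For a histogram with equal bins, $\ell_g$ is affine between consecutive integers. Hence

$$\ell_g(t)\ge2c\,\psi(n,k)\quad\text{for all }|t|\ge1/2. \tag{15}$$

**Step 5: reduction to testing.** Given the Poisson counts, place the points uniformly in their bins, order them at random, and keep the first $n$. Conditionally on $\lambda$ and on there being at least $n$ points, this is an i.i.d. sample from (1). On the event of Step 3, the probability of having fewer than $n$ points is at most $0.01$ for large $n$.

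Declare $a=1$ if there are enough points and $\tilde a\ge1/2$. By (13), the average error probability of this test is at least $0.45$. The exceptional events have total probability at most $0.03$. So some admissible $(a,g)$ satisfying (15) has

$$\mathbb P(|\tilde a-a|\ge1/2)\ge0.4.$$

By (15) and continuity, $\omega_g(c\psi)<1/2$. This proves the theorem for uniform noise and $k\ge k_0$.

**Step 6: bounded $k$.** Return to the original units and take $g(z)=z$. For uniform noise, compare $a=0$ with $a=1/(5n)$; here $\ell_g(t)=\min\{|t|,1\}$. For Gaussian noise, compare $a=0$ with $a=1/(5\sqrt n)$; here $\ell_g(t)=1-e^{-t^2/8}$.

In each case the sample laws are within $1/10$ in total variation. This gives the claim at level $c/n$, which suffices whenever $k_*$ is bounded.

**Step 7: Gaussian noise.** Put $w=(\log n)^{-1/2}$ and $\phi(z)=\operatorname{dist}(z,2w\mathbb Z)/w$. By Poisson summation, $\phi(Z)$ has density

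$$1+2\sum_{j\ge1}e^{-\pi^2j^2/(2w^2)}\cos(\pi jy)=1+O(n^{-4}),\qquad y\in[0,1].$$

Let $z_0=\lceil2\log n\rceil w$, so that $\mathbb P(|Z|>z_0)\lesssim n^{-2}$.

Given a uniform-noise generator $g$ with at most $k_1$ pieces, use $g\circ\phi$ on $[-z_0,z_0]$ and extend it continuously with slope one. The new generator has at most $2\lceil2\log n\rceil k_1+2$ pieces. Its slopes are at least $1/R$ in absolute value, and its output law is within $O(n^{-2})$ of the original in total variation.

The sample law therefore changes by $O(1/n)$ in total variation. The function $\sqrt{\ell_g}$ changes uniformly by $O(1/n)=o(\sqrt{\psi})$. The conclusion of Step 5 persists with probability at least $1/4$ and a smaller $c$.

Take $k_1=\lfloor k/(C\log n)\rfloor$. If $k_1\ge k_0$, then $\psi(n,k_1)\gtrsim\psi(n,k_*)$ and the result follows. Otherwise $k_*$ is bounded, and Step 6 applies. ∎
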